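# A Square-Root Rule for Cooperation under Long Seasons on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the game played in a structured population changes for external reasons, weak-selection theory predicts that only the average game matters. We ask whether the lengths of the seasons can change the winner when the games and their stationary distribution are held fixed. We study death-birth updating on the square lattice, with all edges sharing the same seasons, at a small fixed selection intensity $\omega$ and in sufficiently large populations. Game $i$ has a selection coefficient $\sigma_i$ and occupies a fraction $\pi_i$ of the time. For a fixed periodic schedule and small enough $\omega$, the sign of $\sum_i\pi_i\sigma_i$, if nonzero, decides the winner. We prove that a different rule holds for long seasons. If the durations are independent, have an exponential moment, and are scaled by at least $C\omega^{-1}\log^2(1/\omega)$ generations, the winner is decided by the sign of $\sum_i\pi_i\,\mathrm{sgn}(\sigma_i)\sqrt{|\sigma_i|}$, if nonzero. Stretching the seasons can therefore reverse the outcome. The proof rests on the sharp weak-selection speed of the front between the two strategies, which we obtain for every two-strategy game with nonzero selection coefficient. We also determine the game distribution that maximizes the square-root sum at a prescribed mean dilemma strength.

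## I. Introduction

Cooperators who interact locally can protect themselves by forming clusters [1]. Under death-birth updating on a large network of degree $k$, this effect is summarized by the rule $b/c>k$ [2], [3] and by its extension to general two-strategy games [4]. Real payoffs, however, change with time, either in response to behavior [5] or for external reasons [6], [7].

Pi *et al.* [6] modeled external change by letting the game on each edge persist for a random time with an arbitrary law. They found that cooperation is favored over defection when

$$\sum_{i=1}^n\pi_i(Dr_i+Dg_i)<\frac{2}{k-1},\tag{1}$$

where $Dr_i$ and $Dg_i$ are the dilemma strengths of game $i$ and $\pi_i$ is its stationary probability. Zhang *et al.* [7] treated exogenous transitions on general networks. Both analyses are of first order in the selection intensity, and they involve the schedule only through the $\pi_i$. Yet the seasons and market cycles that motivate [6] act on the whole population at once, and they may last long enough for weak selection to accumulate. This raises a question: *with the games and their distribution fixed, can the length of the seasons decide which strategy wins?*

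An answer requires control of a large lattice at a fixed selection intensity. Cox, Durrett, and Perkins [8] developed such a theory in dimensions three and higher. In two dimensions, Cox and Perkins [9] proved low-density scaling limits and complete convergence theorems for voter model perturbations. Durrett, Foo, and Leder [10] found the weak-selection front speed of the biased voter model, which has order $\sqrt{\omega/\log(1/\omega)}$ in the plane. Foo *et al.* [11] proved a shape theorem for death-birth updating with constant fitness. The last two results use a monotone, additive structure. Games generally lack this structure, because a cooperator raises the fitness of the defectors beside it.

The idea that slow environments average front speeds also has precedents. Ding [12] proved it for bistable reaction-diffusion equations, and Villa Martín *et al.* [13] used it to study bet-hedging in expanding populations. O'Malley *et al.* [14] studied spatial competition with periodically reversed superiority. To our knowledge, neither the sharp planar front speed for games nor a fixation criterion for long seasons has been established. Our contributions are as follows.

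- We determine the weak-selection front speed, including its constant, for death-birth games on the square lattice with nonzero selection coefficient.
- For seasons shared by all edges of a large lattice, we prove that (1) remains valid for a fixed periodic schedule at small selection intensity, and that a square-root rule replaces it for long seasons.
- We optimize the square-root rule at a prescribed mean dilemma strength. The resulting threshold, unlike that in (1), stays bounded away from zero as $k$ grows.

Section II gives the model and the conditions for cooperation. Section III solves the optimization problem, Section IV presents examples, and Section V concludes. All proofs are in the Supplementary Material.

## II. Evolutionary Dynamics of Seasonal Games

In this section we define the model, give the speed of a front, and state the two rules for cooperation.

### A. Game Model and Strategy Update

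Individuals occupy an $L\times L$ square lattice with periodic boundaries, so that $N=L^2$. We also use the infinite lattice $\mathbb Z^2$. The neighbors of $x$ form the set $x+\mathcal N$. Here $\mathcal N\subset\mathbb Z^2\setminus\{0\}$ is finite, contains the four nearest neighbors, and is invariant under the symmetries of the square. Put

$$k=|\mathcal N|,\qquad \gamma=\frac1k\sum_{z\in\mathcal N}z_1^2 .$$

Thus $(k,\gamma)=(4,1/2)$ for von Neumann neighborhoods and $(8,3/4)$ for Moore neighborhoods.

Each individual cooperates ($A$) or defects ($B$). In game $G_i$, strategy $X$ earns the real payoff $M_i(X,X')$ against strategy $X'$. An individual with total payoff $F$ from its neighbors has fitness $1-\omega+\omega F$, where $\omega>0$ is small. Each individual dies at rate one and is replaced by the offspring of a neighbor chosen in proportion to fitness. Time is therefore measured in generations.

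The *selection coefficient* of $G_i$ is

$$\sigma_i=\frac{k+1}{2}\,[M_i(A,A)-M_i(B,B)]+\frac{k-1}{2}\,[M_i(A,B)-M_i(B,A)].\tag{2}$$

This is the combination familiar from [4], and it changes sign when $A$ and $B$ are exchanged. In the normalization of [6],

$$M_i=\begin{pmatrix}1&-Dr_i\\1+Dg_i&0\end{pmatrix},\qquad \sigma_i=1-\frac{k-1}{2}(Dr_i+Dg_i).\tag{3}$$

At any moment all edges play the same game. The games $G_1,\dots,G_n$ follow one another cyclically, independently of the strategies. The durations are independent, and a season of $G_i$ has the law of $TY_i$. We assume that $Y_i>0$ and that $E e^{cY_i}<\infty$ for some $c>0$, which covers constant, uniform, and exponential durations. The schedule is *periodic* if the $Y_i$ are constants. The stationary game distribution $\Pi=(\pi_1,\dots,\pi_n)$ is given by $\pi_i=EY_i/\sum_jEY_j$, and it does not depend on the scale $T$. Condition (1) says that $\bar\sigma=\sum_i\pi_i\sigma_i$ is positive.

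Let $\rho_A$ and $\rho_B$ be the fixation probabilities of a single mutant introduced into the stationary environment. We say that *cooperation prevails* if there is a $c>0$, independent of $N$, such that

$$\rho_A\ge c\quad\text{and}\quad\rho_B\le e^{-c\sqrt N}\quad\text{for all sufficiently large }N.$$

Here $\omega$ and $T$ are held fixed. This property implies $\rho_A>1/N>\rho_B$ for large $N$. We say that *defection prevails* if the same holds with $A$ and $B$ exchanged.

### B. Conditions for Cooperation

Define the signed square root and a unit of speed by

$$s(\sigma)=\mathrm{sgn}(\sigma)\sqrt{|\sigma|},\qquad v=2\gamma\sqrt{\frac{\pi\omega}{\log(1/\omega)}} .$$

Let $Z_t$ be the Euclidean distance from the origin to the nearest defector at time $t$.

**Theorem 1.** *On $\mathbb Z^2$, fix either a single game with coefficient $\sigma$, or a periodic schedule with $\bar\sigma=\sigma$, started at any phase. Let $\beta<s(\sigma)$. There are $\omega_0,c,C>0$ such that, for all $\omega<\omega_0$, $t\ge0$, $0\le h\le r$, and all initial configurations with $Z_0\ge r$,*

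$$\Pr\big(Z_t<r+\beta vt-h\big)\le Cv^{-2}(1+vr)\,e^{-cvh}.\tag{4}$$

*The same holds with $A$ and $B$ exchanged and $\sigma$ replaced by $-\sigma$.*

**Remark 1.** See Section I of the Supplementary Material for the proof. Start from two half-planes occupied by different strategies, and apply (4) to discs of radius proportional to $t$ on both sides. The front then moves at velocity $(s(\sigma)+o(1))v$ as $\omega\to0$, whatever its orientation. The bound is therefore sharp. The choice $M(A,\cdot)=2/k$, $M(B,\cdot)=1/k$ with $k=4$ gives the planar constant-fitness model of [11], whose front speed is thus asymptotic to $\sqrt{\pi\omega/\log(1/\omega)}$.

We first consider seasons whose length is fixed before the selection intensity is chosen.

**Theorem 2.** *Fix a periodic schedule, including its scale $T$. For all sufficiently small $\omega$, cooperation prevails if $\bar\sigma>0$, and defection prevails if $\bar\sigma<0$.*

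**Remark 2.** See Section II of the Supplementary Material for the proof. The admissible range of $\omega$ is independent of $N$, but it depends on $T$. The next theorem, our main result, shows that this dependence cannot be removed.

**Theorem 3.** *Fix the neighborhood, the games, and the laws of $Y_1,\dots,Y_n$. There are $\omega_0,C_0>0$ such that, whenever*

$$\omega<\omega_0\quad\text{and}\quad T\ge C_0\,\omega^{-1}\log^2(1/\omega),$$

*cooperation prevails if*

$$\sum_{i=1}^n\pi_i\,\mathrm{sgn}(\sigma_i)\sqrt{|\sigma_i|}>0,\tag{5}$$

*and defection prevails if this sum is negative.*

**Remark 3.** See Section III of the Supplementary Material for the proof. The intuition is local extinction. In the equation $\dot p=\sigma(t)p(1-p)$, a strategy that becomes rare can always recover, so $\bar\sigma$ decides at every period. On the lattice, a long season removes the losing strategy entirely from the ground swept by a front. That ground can be regained only by another front, so the quantity to be averaged is the front speed. Compared with (1), rule (5) gives more weight to games with small $|\sigma_i|$. It does not contradict [6], whose expansion lets $\omega\to0$ first.

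## III. Optimal Game Distribution

Under (1), all game distributions with the same mean dilemma strength $\bar D=\sum_i\pi_i(Dr_i+Dg_i)$ are equivalent. Under (5) they are not, so we ask how a given $\bar D$ should be spread over the seasons. As in [6], we take games of the form (3) with $Dr_i,Dg_i\in[-1,1]$, so that $\sigma_i\in[2-k,k]$. Fixing $\bar D$ fixes $\bar\sigma=1-(k-1)\bar D/2$. The problem is

$$\max\ \sum_i\pi_i s(\sigma_i)\qquad\text{s.t.}\quad\sum_i\pi_i\sigma_i=\bar\sigma,\tag{6}$$

over all finite families of such games and all distributions $\Pi$. Put

$$\sigma_-=-(k-2),\qquad\sigma_+=(3-2\sqrt2)(k-2).$$

**Theorem 4.** *The optimal distribution of selection coefficients in (6) is unique and is given as follows.*

*1) When $\bar\sigma\ge\sigma_+$, it is concentrated at $\bar\sigma$, and the maximum is $\sqrt{\bar\sigma}$.*

*2) When $\bar\sigma<\sigma_+$, it gives probability $(\bar\sigma-\sigma_-)/(\sigma_+-\sigma_-)$ to $\sigma_+$ and the rest to $\sigma_-$. The maximum is $(\bar\sigma+\sigma_+)/(2\sqrt{\sigma_+})$.*

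*Consequently, (5) can be met at mean dilemma strength $\bar D\in[-2,2]$ if and only if*

$$\bar D<\frac{2}{k-1}\Big[1+(3-2\sqrt2)(k-2)\Big].\tag{7}$$

*At this threshold the optimal distribution is $\Pi^*=(1/\sqrt2,\,1-1/\sqrt2)$, for every $k$.*

**Remark 4.** See Section IV of the Supplementary Material for the proof. A severe mean dilemma is best concentrated in the harshest available game, $Dr=Dg=1$. The remaining time should be spent in a moderately favorable game. Using the most favorable game instead is strictly worse.

## IV. Numerical Examples

The values in this section are evaluated directly from the formulas above.

### A. Reversal by Season Length

Take $k=4$ and two prisoner's dilemmas with $Dr_i=Dg_i=D_i$, so that $\sigma_i=1-3D_i$.

| $(D_1,D_2)$ | $(\sigma_1,\sigma_2)$ | Rule (1) holds for | Rule (5) holds for |
|---|---|---|---|
| $(1/4,\ 2/3)$ | $(1/4,\ -1)$ | $\pi_1>4/5$ | $\pi_1>2/3$ |
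| $(1/5,\ 11/30)$ | $(2/5,\ -1/10)$ | $\pi_1>1/5$ | $\pi_1>1/3$ |

The first row alternates donation games with $b/c=5$ and $b/c=5/2$. Let them last three generations and one generation, respectively, and fix a sufficiently small $\omega$. Defection prevails by Theorem 2. If both seasons are stretched by the same large factor, cooperation prevails by Theorem 3, at the same $\omega$. The second row with $\pi_1=1/4$ gives the opposite reversal.

### B. The Largest Tolerable Mean Dilemma

| Degree $k$ | 4 | 8 | 24 | $\to\infty$ |
|---|---|---|---|---|
| Threshold (1) | 0.667 | 0.286 | 0.087 | 0 |
| Threshold (7) | 0.895 | 0.580 | 0.415 | $6-4\sqrt2\approx0.343$ |

With Moore neighborhoods, optimally arranged long seasons roughly double the threshold. In each column, $\omega$ must be small in a way that depends on the neighborhood.

## V. Conclusions and Discussions

On a large square lattice with shared seasons, the stationary game distribution does not in general determine the winner, however small the fixed selection intensity. A fixed periodic schedule averages the selection coefficients, whereas long seasons average their signed square roots. The second rule also leads to an explicit optimal game distribution.

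Several cases remain open. We have not treated equality in either rule, and we do not claim that the season length in Theorem 3 is the shortest possible. We have also not treated edges that switch independently, or networks other than planar lattices. The crossover between (1) and (5), as the season length or the spatial correlation of the games increases, is a natural next problem.

---

# Supplementary Material

## I. Proof of Theorem 1

We build a supermartingale from a weighted, smoothed count of defectors. The small corrections added to this count are perturbed test functions, as in [15]. The rarity of three non-colliding planar walks is exploited as in [9], [17]. The last step adapts the variational idea of Benguria and Depassier [16] to the particle system. By the symmetry of (2), it suffices to prove (4).

### A. Notation and Scales

Write $\langle f,f'\rangle=\sum_xf(x)f'(x)$ and

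$$\Delta f(x)=\frac1k\sum_{z\in\mathcal N}[f(x+z)-f(x)],\qquad|\nabla f|^2(x)=\frac1k\sum_{z\in\mathcal N}[f(x+z)-f(x)]^2 .$$

Let $P_t=e^{t\Delta}$ be the random walk semigroup, with kernel $p_t$. We use three standard facts [18].

- (W1) $\max_zp_t(z)=p_t(0)\sim(2\pi\gamma t)^{-1}$ as $t\to\infty$.
- (W2) $\sum_zp_t(z)e^{K|z|/\sqrt\tau}\le C_K$ whenever $t\le\tau$ and $\tau\ge1$.
- (W3) Two independent walks started a bounded distance apart avoid each other up to time $t\ge2$ with probability at most $C/\log t$.

We also use

$$|\langle f,\Delta f'\rangle|\le\tfrac12\langle|\nabla f|,|\nabla f'|\rangle,\qquad|\nabla P_tf|^2\le t^{-1}P_t(f^2).\tag{S1}$$

The first inequality is summation by parts. The second is the reverse Poincaré inequality [19]. It holds because, by Jensen's inequality,

$$P_t(f^2)-(P_tf)^2=\int_0^tP_{t'}|\nabla P_{t-t'}f|^2\,dt'\ge t\,|\nabla P_tf|^2 .$$

Define

$$\lambda=\log\frac1\omega,\quad\tau=\frac{\sqrt\lambda}{\omega},\quad g=\int_0^{2\tau}p_t(0)\,dt,\quad\ell=\sqrt{\frac g\omega},\quad\delta=\frac{\tau}{\ell^2},\quad j_0=\lfloor\omega^{-1/10}\rfloor .$$

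By (W1), $g\sim\lambda/(2\pi\gamma)$. Hence, as $\omega\to0$,

$$\omega\tau\to\infty,\qquad\delta\asymp\lambda^{-1/2},\qquad\sqrt{2\gamma}/\ell\sim v.\tag{S2}$$

In this section, constants may depend on $\mathcal N$, the games, the period, and the fixed parameters introduced below. They do not depend on $\omega$, the time, or the configuration. All $o(\cdot)$ terms refer to $\omega\to0$ and are uniform in the time and the configuration.

A positive summable function $W$ is *regular* if $W(x)\le W(y)e^{K|x-y|/\sqrt\tau}$ for all $x,y$, where $K$ is a fixed constant. By (W2), such a function satisfies $P_tW\asymp W$ for $t\le\tau$.

Identify $B$ with 1 and $A$ with 0, and let $\xi_x$ be the strategy at $x$. Put

$$d_x=\frac1{2k}\sum_{z\in\mathcal N}|\xi_{x+z}-\xi_x| .$$

Let $\mathcal L$ be the generator of the process and $\mathcal L_0$ the generator at $\omega=0$, both including $\partial_t$. Site $x$ flips at rate $2d_x$ under $\mathcal L_0$ and at rate $2d_x(1+O(\omega))$ under $\mathcal L$. Expanding the replacement probabilities gives

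$$\mathcal L\xi=\Delta\xi+\omega S+O(\omega^2d),\qquad S_x=k\,E\big[M(\xi_y,\xi_z)(\xi_y-\xi_{y'})\big].\tag{S3}$$

Here $M$ is the current payoff matrix, $y$ and $y'$ are independent uniform neighbors of $x$, and $z$ is a uniform neighbor of $y$.

### B. Reducing the Game to Its Selection Coefficient

A *corrector* is a field $\Psi_x(t,\xi)$, Lipschitz in $t$ uniformly in $x$ and $\xi$, with three properties. It is bounded by $Cj_0$, it depends only on the sites within distance $Cj_0$ of $x$, and it vanishes when all these sites are 0.

**Lemma 1.** *There is a corrector $\Psi$ such that, for all regular $W$,*

$$|\langle W,S+\mathcal L_0\Psi+\sigma d\rangle|\le C\lambda^{-3/2}\langle W,\xi\rangle .$$

*Proof.* Write $U\simeq U'$ if some corrector $\Psi$ satisfies $|\langle W,U+\mathcal L_0\Psi-U'\rangle|\le C\lambda^{-3/2}\langle W,\xi\rangle$ for all regular $W$. This is a linear equivalence relation.

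Consider a field of the form

$$U_x=E f(\xi_{x+X_1},\xi_{x+X_2},\xi_{x+X_3}),\qquad f(0,0,0)=0,$$

where $f$ and the bounded random triple $(X_1,X_2,X_3)$ do not depend on $\omega$. Let the triple perform coalescing steps. In one step, each distinct occupied position is selected with probability $1/3$, and the walkers there move together to a uniform neighbor. With the remaining probability nothing moves. Let $U^{(j)}$ be the field obtained after $j$ steps. The definition of neutral updating gives

$$\mathcal L_0U^{(j)}=3(U^{(j+1)}-U^{(j)}).$$

The function $|f|$ is at most a constant times the sum of its arguments. Hence $\langle W,|U^{(j)}|\rangle\le C\langle W,\xi\rangle$ for $j\le j_0$. For the same reason, translating the triple by a possibly random vector of length $O(j_0)$ changes $\langle W,U^{(j)}\rangle$ by $O(j_0/\sqrt\tau)\langle W,\xi\rangle$. Such translations are therefore negligible for $\simeq$.

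*Step 1: time averaging.* For a bounded function $\chi(t)$, set $\chi_0=\chi$ and $\chi_{j+1}(t)=\int_0^\infty3e^{-3t'}\chi_j(t+t')\,dt'$. Then $\chi_{j+1}'=3(\chi_{j+1}-\chi_j)$, and telescoping gives

$$\chi U+\mathcal L_0\Big[\frac13\sum_{j<j_0}\chi_{j+1}U^{(j)}\Big]=\chi_{j_0}U^{(j_0)}.$$

With $\chi=1$ we obtain $U\simeq U^{(j_0)}$. Suppose instead that $\chi$ has a fixed period and mean zero. The exponential density wrapped around that period is bounded below, so $\|\chi_j\|_\infty$ decays geometrically, and $\chi U\simeq0$. Apply this with $\chi$ equal to the indicator of season $i$ minus $\pi_i$. We may then replace $M$ in (S3) by $\sum_i\pi_iM_i$, whose coefficient is $\sigma$.

The function $f$ that defines $S$ vanishes when its three arguments agree. We split it into its odd and even parts under the exchange of 0 and 1.

*Step 2: the odd part.* Suppose that two walkers have coalesced by step $j_0$. The odd part is then an odd function of two bits that vanishes when they agree. It is thus a multiple of their difference, which is negligible by translation. The remaining contribution is at most $C\langle W,\xi\rangle$ times the probability of no coalescence in $j_0$ steps.

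To bound that probability, take three independent continuous-time walks with given starting points. Let $I_{ab}$ indicate that walks $a$ and $b$ do not meet by time $j_0/6$. Two applications of the Cauchy–Schwarz inequality, followed by (W3), give

$$E[I_{12}I_{13}I_{23}]\le\big(EI_{12}\,EI_{13}\,EI_{23}\big)^{1/2}\le C\lambda^{-3/2}.$$

With probability at least $1/2$, independently of their jump sequence, the walks make at most $j_0$ jumps in total by that time. The probability of no coalescence in $j_0$ steps is therefore at most $2C\lambda^{-3/2}$. Hence the odd part is $\simeq0$.

*Step 3: the even part.* Put $\mu_1=M(A,A)-M(B,B)$ and $\mu_2=M(A,B)-M(B,A)$. The even part equals $-k\mu_1/2$ when $\xi_y=\xi_z\ne\xi_{y'}$, equals $-k\mu_2/2$ when $\xi_y\ne\xi_z=\xi_{y'}$, and vanishes otherwise. The indicators of these two events are, respectively,

$$\tfrac12\big(|\xi_y-\xi_{y'}|\pm(|\xi_z-\xi_{y'}|-|\xi_y-\xi_z|)\big).$$

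Let $p^{(j)}$ be the $j$-step kernel of the neighbor walk, and put $e_j(x)=\frac12\sum_zp^{(j)}(z)|\xi_{x+z}-\xi_x|$, so that $e_1=d$. The pairs $(y,z)$, $(y,y')$, and $(z,y')$ are one, two, and three random steps apart. After translations, the even part is therefore

$$-\frac k2\big[\mu_1(e_2+e_3-e_1)+\mu_2(e_2-e_3+e_1)\big].$$

Under $\mathcal L_0$, either endpoint of a pair of distinct sites moves at rate one. Up to translations, this gives

$$\mathcal L_0e_j=2\big(e_{j+1}-e_j-p^{(j)}(0)\,e_1\big).$$

The fields $e_1,e_2$ are correctors, and $p^{(1)}(0)=0$, $p^{(2)}(0)=1/k$. Hence $e_2\simeq d$ and $e_3\simeq(1+1/k)d$. By (2), the even part is $\simeq-\sigma d$. ∎

### C. The Logistic Term

Define the local density $u=P_\tau\xi$ and the field

$$H=\int_0^\tau P_t\xi\,(1-P_t\xi)\,dt .$$

Fix a real number $a<\sigma$ and set $w=\omega\Psi-a\ell^{-2}H$. We have $\omega j_0^3=o(\delta)$ and $0\le H\le\int_0^\tau P_t\xi\,dt$. Thus, for regular $W$,

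$$\|w\|_\infty\le C\delta,\qquad\langle W,|w|\rangle\le C\delta\langle W,\xi\rangle.\tag{S4}$$

**Lemma 2.** *For small $\omega$ and all regular $W$,*

$$\langle W,\mathcal L(\xi+w)\rangle\le\langle W,\Delta\xi\rangle-\frac a{\ell^2}\langle W,u(1-u)\rangle-\frac{\sigma-a}{2}\,\omega\langle W,d\rangle+o(\ell^{-2})\langle W,\xi\rangle .$$

*Proof.* We have $\mathcal L_0(P_{t'}\xi)=\Delta P_{t'}\xi$ for each fixed $t'$, and a flip at $y$ changes $P_{t'}\xi(x)$ by $\pm p_{t'}(x-y)$. Expanding the quadratic integrand of $H$ and integrating gives the exact identity

$$\mathcal L_0H=u(1-u)-q*d,\qquad q(z)=2\int_0^\tau p_t(z)^2\,dt,\qquad\sum_zq(z)=g .$$

By (W1), (W2), and $\sum_zp_t(z)|z|^2=2\gamma t$,

$$\sum_zq(z)\big(e^{K|z|/\sqrt\tau}-1\big)\le C\int_0^\tau\frac{\sqrt{t/\tau}}{1+t}\,dt\le C .$$

Therefore $q*W=(g+O(1))W$, and $\ell^{-2}\langle W,q*d\rangle=(1+o(1))\,\omega\langle W,d\rangle$.

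A flip at $y$ changes $w_x$ by at most

$$I(x-y)=C\omega j_0\mathbf 1_{\{|x-y|\le Cj_0\}}+|a|\ell^{-2}\int_0^\tau p_t(x-y)\,dt,\tag{S5}$$

and $\sum_zI(z)e^{K|z|/\sqrt\tau}\le C\delta$. Hence $|\langle W,(\mathcal L-\mathcal L_0)w\rangle|\le C\delta\omega\langle W,d\rangle$.

Combine these estimates with (S3) and Lemma 1. The total coefficient of $\omega\langle W,d\rangle$ is $a-\sigma+o(1)$. The remaining error is $C\omega\lambda^{-3/2}\langle W,\xi\rangle=o(\ell^{-2})\langle W,\xi\rangle$. ∎

### D. A Nonlinear Count of Defectors

Fix $\theta>0$ and $\kappa\in(0,1)$, and put

$$\phi(x)=\exp\Big(-\theta\sqrt{1+|x|^2/\ell^2}\Big),\qquad\Phi(u)=-\log(1-\kappa u).$$

On a neighborhood of $[0,1]$, the function $\Phi$ is smooth, and $\Phi'$ and $\Phi''=(\Phi')^2$ lie between positive constants. Writing $X=x/\ell$, Taylor's formula gives, uniformly in $x$,

$$|\nabla\phi|\le(1+o(1))\frac{\theta\sqrt\gamma}{\ell}\,\phi,\qquad\Delta\phi=\frac{\gamma}{2\ell^2}\Big[\frac{\theta^2|X|^2}{1+|X|^2}-\frac{\theta(2+|X|^2)}{(1+|X|^2)^{3/2}}+o(1)\Big]\phi.\tag{S6}$$

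Let $\zeta=P_\tau w$ and $b=u+\zeta$. Our functional is

$$\Lambda=\langle\phi,\Phi(b)\rangle .$$

By (S4),

$$\Lambda=(1+o(1))\langle\phi,\Phi(u)\rangle\asymp\langle\phi,\xi\rangle.\tag{S7}$$

The functional is bounded and the influences of single sites on it are summable, so Dynkin's formula applies. Define

$$\mathcal D=\tfrac12\langle\phi,\Phi''(u)|\nabla u|^2\rangle,\qquad\mathcal R=a\ell^{-2}\langle\phi,\Phi'(u)\,u(1-u)\rangle .$$

**Lemma 3.** *We have*

$$\mathcal L\Lambda\le\Big(\frac{\gamma\theta^2}{2}+o(1)\Big)\frac{\Lambda}{\ell^2}-(1-o(1))\mathcal D-\mathcal R .$$

*Proof.* Evaluate $W=P_\tau(\phi\Phi'(b))$ at the current state. By (S1), $|\nabla b|\le C/\sqrt\tau$. Thus $W$ is regular, with $K$ depending only on $\theta$ and $\kappa$, and $W\asymp\phi$.

By (S5), a flip at $y$ changes $b(x)$ by at most $\tilde I(x-y)$, where $\tilde I=p_\tau+p_\tau*I$. This kernel satisfies $\|\tilde I\|_\infty\le C/\tau$ and $\tilde I*\phi\le C\phi$. Taylor's formula gives

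$$\mathcal L\Lambda\le\langle W,\mathcal L(\xi+w)\rangle+C\tau^{-1}\langle\phi,d\rangle .$$

Since $\omega\tau\to\infty$, the last term is absorbed by the negative multiple of $\omega\langle W,d\rangle$ in Lemma 2. Hence

$$\mathcal L\Lambda\le\langle\phi\Phi'(b),\Delta u\rangle-a\ell^{-2}\langle W,u(1-u)\rangle+o(\ell^{-2})\Lambda.\tag{S8}$$

*The diffusion term.* Put $e=\Phi'(b)-\Phi'(u)$. Then

$$|\nabla(\phi e)|\le C\phi\big(|\nabla\zeta|+\delta|\nabla u|+|\zeta|/\ell\big).$$

By (S1), (S4), and (S7),

$$\langle\phi,\zeta^2\rangle\le C\delta^2\Lambda,\qquad\langle\phi,|\nabla\zeta|^2\rangle\le C\delta^2\Lambda/\tau=C\delta\Lambda/\ell^2 .$$

Summation by parts and the Cauchy–Schwarz inequality now give

$$|\langle\phi e,\Delta u\rangle|\le C\sqrt{\delta\,\ell^{-2}\Lambda\,\mathcal D}+C\delta\mathcal D=o(\ell^{-2}\Lambda+\mathcal D).$$

Moreover, $|\nabla u|\le\tau^{-1/2}$, so

$$\Phi'(u)\Delta u=\Delta\Phi(u)-\big(\tfrac12+o(1)\big)\Phi''(u)|\nabla u|^2 .$$

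Moving $\Delta$ onto $\phi$ and using (S6), we find that the first term of (S8) is at most $(\gamma\theta^2/2+o(1))\ell^{-2}\Lambda-(1-o(1))\mathcal D$.

*The reaction term.* By (W2) and (S4),

$$|W(x)-\phi(x)\Phi'(u(x))|\le C\phi(x)\Big[\sqrt\delta+\sum_zp_\tau(z)\,|u(x+z)-u(x)|\Big].$$

Telescoping along a shortest nearest-neighbor path gives

$$\sum_x\phi(x)\,|u(x+z)-u(x)|^2\le C|z|^2e^{\theta|z|/\ell}\,\mathcal D .$$

The average of the right side under $p_\tau$ is at most $C\tau\mathcal D$. Also $\langle\phi,u^2\rangle\le C\Lambda$. By the Cauchy–Schwarz inequality, the second term of (S8) therefore differs from $-\mathcal R$ by at most

$$C\ell^{-2}\big(\sqrt\delta\,\Lambda+\sqrt{\tau\Lambda\mathcal D}\big)\le C\sqrt\delta\,(\ell^{-2}\Lambda+\mathcal D).\qquad∎$$

### E. The Sharp Rate

We now choose $a,\theta,\kappa$, and $\Lambda_*\in(0,\infty]$, all independent of $\omega$, so that for small $\omega$

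$$\mathcal L\Lambda\le-\frac{\theta\beta v}{\ell}\,\Lambda\qquad\text{whenever }\Lambda\le\Lambda_* .\tag{S9}$$

*1) The case $\sigma\le0$.* Here $\beta<0$. Choose $a<\sigma$ with $\sqrt{|a|}<|\beta|$, and take $\theta=\sqrt{2|a|/\gamma}$, $\kappa=1/2$, and $\Lambda_*=\infty$. Since $\Phi'(u)u(1-u)\le\kappa u\le\Phi(u)$, Lemma 3 gives

$$\mathcal L\Lambda\le(2|a|+o(1))\,\ell^{-2}\Lambda=\theta\big(\sqrt{2\gamma|a|}+o(1)\big)\ell^{-2}\Lambda .$$

Together with (S2), this proves (S9).

*2) The case $\sigma>0$.* We may assume that $\beta>0$. Fix a small $\varepsilon>0$ and put $a=(1-\varepsilon)\sigma$. For $u\in[0,1]$,

$$1\ge\Phi'(u)u(1-u)\ge\big(1-e^{-\Phi(u)}\big)\big(1-e^{\Phi(u)-\Phi(1)}\big).$$

Using $\Phi''=(\Phi')^2$ and substituting $y=\Phi(u)$, we obtain

$$\int_0^1\sqrt{\Phi'\Phi''u(1-u)}\,du\ge\int_0^{\Phi(1)}\big(1-e^{-y}-e^{y-\Phi(1)}\big)\,dy\ge\Phi(1)-2 .$$

Choose $\kappa$ so that $\Phi(1)>2/\varepsilon$. There is then a smooth nondecreasing function $Q$ on $[0,1]$, vanishing on some interval $[0,u_0]$ with $u_0>0$, such that

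$$Q'\le\sqrt{\Phi'\Phi''u(1-u)},\qquad Q(1)>(1-\varepsilon)\Phi(1).$$

For some constant $C_Q$,

$$Q(u)+C_Q\,\Phi'(u)u(1-u)\ge(1-\varepsilon)\Phi(u)\qquad(0\le u\le1).\tag{S10}$$

Indeed, the first term suffices near $u=1$, and the second suffices elsewhere. Choose $\theta\le\varepsilon$ with $C_Q\theta\sqrt{2\gamma/a}\le\varepsilon$.

By (S6), there is a constant $R_0$ such that $\Delta\phi\ge(1-\varepsilon/2)\gamma\theta^2\phi/(2\ell^2)$ on $|x|>R_0\ell$. By (S7), we can choose $\Lambda_*>0$ so small that $\Lambda\le\Lambda_*$ forces $u\le u_0$ on $|x|\le R_0\ell$. Then $Q(u)$ vanishes on that disc. Applying (S1) and (S6) to $\langle\Delta\phi,Q(u)\rangle$ yields

$$\langle\phi,|\nabla Q(u)|\rangle\ge(1-\varepsilon)\frac{\theta\sqrt\gamma}{\ell}\langle\phi,Q(u)\rangle.\tag{S11}$$

Next, $|\nabla Q(u)|\le Q'(u)|\nabla u|+C|\nabla u|^2$. The inequality of arithmetic and geometric means therefore gives

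$$\mathcal D+\mathcal R\ge\frac{\sqrt{2a}}{\ell}\langle\phi,Q'(u)|\nabla u|\rangle\ge\frac{\sqrt{2a}}{\ell}\langle\phi,|\nabla Q(u)|\rangle-o(\mathcal D).$$

Insert (S11) and then (S10). By the choice of $\theta$, the term containing $C_Q$ costs at most $\varepsilon\mathcal R$. Hence

$$(1+\varepsilon)(\mathcal D+\mathcal R)\ge(1-\varepsilon)^2\,\frac{\theta\sqrt{2\gamma a}}{\ell^2}\,\langle\phi,\Phi(u)\rangle .$$

Lemma 3 now gives

$$\mathcal L\Lambda\le-\frac{\theta}{\ell^2}\Big[\frac{(1-\varepsilon)^{5/2}}{1+\varepsilon}\sqrt{2\gamma\sigma}-\frac{\gamma\varepsilon}{2}-o(1)\Big]\Lambda .$$

Since $\beta<\sqrt\sigma$, (S2) yields (S9) when $\varepsilon$ is small enough.

### F. Completion of the Proof

If $Z_0\ge r$, then (S7) gives $\Lambda_0\le C\ell(\ell+r)e^{-\theta r/\ell}$. Let $t_*$ be the first time at which $\Lambda$ exceeds $\Lambda_*$. By (S9), the process $e^{\theta\beta vt/\ell}\Lambda_t$ stopped at $t_*$ is a nonnegative supermartingale. In case 1), $t_*=\infty$. In case 2), $\Pr(t_*<\infty)\le\Lambda_0/\Lambda_*$.

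By (S7), even a single defector within distance $r+\beta vt-h$ of the origin forces $\Lambda_t\ge c\,e^{-\theta(r+\beta vt-h)/\ell}$. Markov's inequality gives

$$\Pr(Z_t<r+\beta vt-h)\le C\Lambda_0\big(1+e^{\theta(r-h)/\ell}\big)\le C\ell(\ell+r)e^{-\theta h/\ell},$$

where we used $h\le r$. Since $\ell\asymp1/v$, this is (4). ∎

## II. Proof of Theorem 2

### A. From Growing Discs to Fixation

A *cycle* consists of one season of each of $G_1,\dots,G_n$, and a *round* consists of $J$ consecutive cycles. The following lemma allows random durations and is also used for Theorem 3.

**Lemma 4.** *There is a constant $K_0$, depending only on $\mathcal N$, with the following property. Fix $\omega$, $T$, $J$, and $R\ge K_0^2$. Suppose that on $\mathbb Z^2$, for every $\alpha\ge1$ and every configuration with $Z\ge\alpha R$ at the start of a round,*

$$\Pr(Z<2R\text{ at the end of the round})\le e^{-K_0\alpha}.\tag{S12}$$

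*Then cooperation prevails.*

*Proof.* Throughout, $K_0$ is taken sufficiently large, and $L$ is large in terms of all the fixed parameters.

*Step 1: transfer to the finite lattice.* Construct the process from Poisson death times with independent uniform marks. An update reads only the sites within two neighbor steps, of which there are at most $k_2=(k+1)^2$. Consider chains of $j$ deaths at increasing times in $[0,t]$, each within two steps of the preceding one. The expected number of such chains ending at a given site is at most

$$(k_2t)^j/j!\le\exp(ek_2t-j).$$

Hence there is $c_1=c_1(\mathcal N)>0$ with the following property. Except with probability $e^{-c_1L}$, no influence travels a distance $L/10$ to any site of a given $L\times L$ square within time $c_1L$. Call a round *short* if it lasts at most $c_1L$. By the exponential moment assumption, a round fails to be short with probability at most $Ce^{-cL}$, with $C,c$ independent of $L$.

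On the finite lattice, let $|\cdot|$ denote periodic Euclidean distance, and let $Z(x)$ be the distance from $x$ to the nearest defector. Primes denote values after one round. Assume that a defector is present. Extend the configuration periodically to $\mathbb Z^2$, and drive the two processes with the same seasons and with the same clocks and marks in the $L\times L$ square centered at $x$. If $Z(x)=\alpha R$ with $\alpha\ge1$, then (S12) gives

$$\Pr\big(Z'(x)<2R,\ \text{round short}\big)\le e^{-K_0\alpha}+e^{-c_1L}\le2e^{-K_0\alpha}.\tag{S13}$$

Here we used $\alpha\le L/R$ and $K_0\ge1/c_1$.

*Step 2: contraction.* Call $x$ *exposed* if $Z(x)<R$, and put

$$\Xi=\sum_{x\text{ exposed}}e^{-12|x|/R}.$$

We claim that

$$E[\Xi';\ \text{round short}]\le\Xi/2\qquad\text{whenever }\Xi<1.\tag{S14}$$

This is trivial if there is no defector. Otherwise, note that $\Xi<1$ implies that the origin is not exposed. For each site $y$, set $\alpha(y)=\max_{|x-y|\le R}Z(x)/R$.

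Suppose that $\alpha(y)<1$. Then $|y|>R$, and all sites within distance $R$ of $y$ are exposed. At least $R^2/20$ of them satisfy $|x|\le|y|-R/2$, since that region contains a disc of radius $R/4$. Each $x$ serves at most $4R^2$ sites $y$. The total weight of all $y$ with $\alpha(y)<1$ is therefore at most $80e^{-6}\,\Xi\le\Xi/4$.

Suppose that $\alpha(y)\ge1$. Apply (S13) at a maximizing site. It shows that $y$ is exposed after a short round with probability at most $2e^{-K_0\alpha(y)}$. Around the defector nearest to $y$ there are at least $R^2$ exposed sites $x$, and they satisfy $|x-y|\le2\alpha(y)R$. Thus

$$e^{-K_0\alpha(y)}\le e^{-K_0/2}R^{-2}\sum_{x\text{ exposed}}e^{-K_0|x-y|/(4R)} .$$

Multiply by $e^{-12|y|/R}\le e^{-12|x|/R}e^{12|x-y|/R}$ and sum over $y$. For $K_0\ge52$, the expected contribution of these sites is at most an absolute constant times $e^{-K_0/2}\,\Xi$. This is at most $\Xi/4$ for large $K_0$, which proves (S14).

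*Step 3: iteration.* Let $\Xi_j$ be the value of $\Xi$ after $j$ rounds, set to zero once some round has failed to be short. By (S14), $2^j\Xi_j$, stopped when $\Xi_j\ge1$, is a supermartingale. The probability of stopping is at most $\Xi_0$. A configuration containing a defector has $\Xi\ge e^{-12L/R}\ge2^{-L}$. It follows that

$$\Pr(\text{a defector remains after }L\text{ rounds})\le2\Xi_0+CLe^{-cL}.\tag{S15}$$

For a single defector, choose the origin at distance at least $L/3$ from it. In the stationary environment, the waiting time for the first cycle has an exponential moment. By Step 1, except with probability $Ce^{-cL}$, that cycle begins with $Z(0)\ge L/5$. In that case $\Xi_0\le L^2e^{12-12L/(5R)}$. By (S15), $\rho_B\le e^{-c'L}$ for some $c'>0$ and all large $L$.

For a single cooperator, choose the origin at its position. There is a radius $R_1$, independent of $L$, such that $Z(0)\ge R_1$ implies $\Xi\le1/4$. With probability bounded below independently of $L$, the cooperator fills the disc of radius $R_1$ and holds it until the first cycle begins. To see this, prescribe a finite sequence of replacements in the disc and forbid all other deaths there. By (S15), $\rho_A$ is bounded below. ∎

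### B. Application to a Periodic Schedule

By symmetry, assume that $\bar\sigma>0$. Fix $\beta\in(0,\sqrt{\bar\sigma})$, and fix $\omega$ small enough for Theorem 1. Let $t_J$ be the duration of a round, and put $R=\beta vt_J/2$. With $r=h=\alpha R$, Theorem 1 bounds the probability in (S12) by

$$Cv^{-2}(1+v\alpha R)\,e^{-cv\alpha R}.$$

For large $J$, this is at most $e^{-K_0\alpha}$ for all $\alpha\ge1$, and $R\ge K_0^2$. Lemma 4 completes the proof. ∎

## III. Proof of Theorem 3

By symmetry, assume (5). Choose $\beta_i<s(\sigma_i)$ such that $V=\sum_i\beta_iEY_i>0$, and put

$$R=JTvV/4 .$$

We verify (S12). In this section, constants do not depend on $J$, $T$, $\omega$, or $\alpha$.

To a season of $G_i$ with duration $t$, assign the displacement $\beta_ivt$. Let $\Sigma_j$ be the sum of the first $j$ displacements in a round, for $0\le j\le nJ$. Then $E\Sigma_{nJ}=4R$. For large $J$, we also have $-R/4\le E\Sigma_j\le5R$ for all $j$.

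Choose $\eta>0$ so small that, for both signs,

$$\sum_i\log Ee^{\pm\eta\beta_i(Y_i-EY_i)}\le\eta V/32 .$$

This is possible because the left side is $O(\eta^2)$. Doob's maximal inequality gives, for $\alpha\ge1$,

$$\Pr\Big(\max_j|\Sigma_j-E\Sigma_j|>\alpha R/4\Big)\le2e^{-\eta VJ\alpha/32}.\tag{S16}$$

Fix $J$ so large that the right side is at most $\frac12e^{-K_0\alpha}$ for all $\alpha\ge1$.

Now condition on durations for which the event in (S16) does not occur, and define

$$h=\frac{\alpha R}{4nJ}=\frac{\alpha TvV}{16n},\qquad r_j=\alpha R+\Sigma_j-jh .$$

These radii satisfy

$$h\le\alpha R/4\le r_j\le7\alpha R,\qquad r_0=\alpha R,\qquad r_{nJ}\ge2R .$$

Apply Theorem 1 to each season in turn. If $Z\ge r_{j-1}$ at the start of season $j$, then $Z\ge r_j$ at its end, except with probability $Cv^{-2}(1+7v\alpha R)e^{-cvh}$. This bound holds whatever the configuration outside the disc. The probability of a failure in some season of the round is therefore at most

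$$CJ^2v^{-2}(1+\alpha Tv^2)\,e^{-c\alpha Tv^2}.$$

The assumption on $T$ gives $Tv^2\ge4\pi\gamma^2C_0\lambda$, and $v^{-2}\le e^{2\lambda}$ for small $\omega$. For a sufficiently large $C_0$, the failure probability is thus at most $CJ^2e^{-\alpha\lambda}$. For small $\omega$, this is at most $\frac12e^{-K_0\alpha}$ for all $\alpha\ge1$.

Together with (S16), this proves (S12). Finally, $Tv\to\infty$ as $\omega\to0$, uniformly over the allowed $T$, so $R\ge K_0^2$ for small $\omega$. Lemma 4 shows that cooperation prevails. ∎

## IV. Proof of Theorem 4

For $z\ge\sigma_+$, let

$$l_z(\sigma)=\frac{\sigma+z}{2\sqrt z}$$

be the tangent to $s$ at $z$. On $[0,\infty)$ we have $s\le l_z$, with equality only at $z$.

The value $l_z(\sigma_-)$ is strictly increasing in $z$. Since $\sqrt{\sigma_+}=(\sqrt2-1)\sqrt{k-2}$, a direct calculation gives

$$l_{\sigma_+}(\sigma_-)=-\sqrt{k-2}=s(\sigma_-).$$

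The function $s$ is convex on $[\sigma_-,0]$, and $s(0)<l_z(0)$. Hence $s\le l_z$ on this interval as well, with equality only when $z=\sigma_+$ and $\sigma=\sigma_-$.

Take $z=\max(\bar\sigma,\sigma_+)$. Every admissible distribution satisfies

$$\sum_i\pi_is(\sigma_i)\le l_z(\bar\sigma),$$

and equality holds exactly when the distribution is supported on the points where $s=l_z$. The constraint on the mean then determines the weights. This proves 1) and 2).

The maximum is positive if and only if $\bar\sigma>-\sigma_+$, which is (7). At $\bar\sigma=-\sigma_+$, the weight of $\sigma_+$ is

$$\frac{1-(3-2\sqrt2)}{1+(3-2\sqrt2)}=\frac1{\sqrt2}.\qquad∎$$
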